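# The log-density threshold for robust subspace recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some of $N=D^\gamma$ points in $\mathbb R^D$ lie near a $d$-dimensional subspace and the others are in general position. Tyler's M-estimator needs $dD^{\gamma-1}$ inliers to find the subspace. We show that $d^\gamma$ inliers suffice, up to logarithmic factors, when general position holds in a quantitative sense. The algorithm is deterministic, runs in polynomial time, makes no distributional assumption, and tolerates adversarial noise of constant size. Under the planted dense subhypergraph conjecture, the exponent $\gamma$ is optimal when $d=D^\beta$ with $\beta<1/2$. For an infinite family of exponents $\gamma$, we reach the same exponent for noiseless data with no quantitative assumption.

*Keywords:* subspace recovery, robust statistics, computational threshold, M-estimator.

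## 1 Introduction

Robust subspace recovery asks for a low-dimensional subspace that fits the inliers of a data set corrupted by outliers. Zhang [21] proved that Tyler's M-estimator [19] finds a $d$-dimensional subspace of $\mathbb R^D$ when the data are in general position and the fraction of inliers exceeds $d/D$. Because of a hardness result of Hardt and Moitra [13], this fraction is often treated as the limit of efficient recovery. However, that result does not assume general position. In this paper we determine the limit when the outliers are quantitatively in general position. It is set by comparing $\log N_1/\log d$ with $\log N/\log D$, where $N_1$ is the number of inliers and $N$ is the number of points.

### 1.1 Notation and conventions

The data are $x_1,\dots,x_N\in\mathbb R^D$ with $\|x_i\|\le1$, and we identify points with their indices. We write $S$ for the set of inliers, $N_1=|S|$, and $\lambda=1+\log N$. Subspaces are linear, $d\ge1$, and $\Pi_L$ is the orthogonal projector onto $L$. The symbol $\preceq$ denotes the semidefinite order. Running times count exact operations on real numbers, and a spectral decomposition is charged polynomial time.

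A set of points is in **$(K,\rho)$-general position**, with $K\ge 1$, if for every integer $0\le k<D/K$, each $k$-dimensional subspace has at most $Kk$ of the points within distance $\rho$. The notion used in [21] is the case $K=1$, $\rho=0$.

### 1.2 Beyond Tyler's M-estimator

Our main result on recovery is the following.

**Theorem 1.1.** *Fix a rational $\gamma\ge1$. Let $N\le D^\gamma$, $0\le\eta<\rho\le1$ and $0<\xi\le1/2$. Suppose that the inliers lie within distance $\eta$ of a $d$-dimensional subspace $L_*$, the outliers are in $(K,\rho)$-general position, and*

$$N_1\ge\frac1\xi\left(\frac{432\,K\lambda^2}{\xi(\rho^2-\eta^2)^3}\,d\right)^{\gamma}.$$

*Then a deterministic polynomial-time algorithm, given $K,\eta,\rho,\xi$, returns a set $\hat S$ that misses at most $\xi N_1$ inliers and contains at most $2\xi N_1$ outliers. The $d$-dimensional PCA subspace $\hat L$ of $\hat S$ satisfies*

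$$\frac1{N_1}\sum_{i\in S}\operatorname{dist}(x_i,\hat L)^2\le\eta^2+3\xi .$$

When $N=D^\gamma$ and the other parameters are constant, the required fraction of inliers is $(d/D)^\gamma$ up to logarithms. Nothing is assumed about how the inliers are distributed along $L_*$, and the noise level $\eta$ may be any constant below $\rho$.

The matching lower bound uses the planted dense subhypergraph conjecture, which we state in Section 3.3.

**Theorem 1.2.** *Assume Conjecture 3.3. Fix $0<\beta<1/2$, $1<\gamma_1<\gamma$, $\varepsilon>0$ and $0<\rho<1$, and let $d=\lceil D^\beta\rceil$. Consider data sets of $N\le D^\gamma$ unit vectors, in which $N_1\ge d^{\gamma_1}$ inliers lie exactly in a $d$-dimensional subspace and the outliers are in $(D^\varepsilon,\rho)$-general position. No polynomial-time algorithm finds, for every such data set, a $d$-dimensional subspace within distance $\rho$ of half of the inliers.*

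If instead $\gamma_1>\gamma$ and $\varepsilon$ is small enough, Theorem 1.1 with $\xi=\rho^2/6$ and Markov's inequality solve this same task. An irrational $\gamma$ can be replaced by a slightly larger rational. The two theorems therefore locate a computational phase transition at

$$\frac{\log N_1}{\log d}=\frac{\log N}{\log D}.$$

For example, if $N=D^{5/4}$ and $d=D^{1/5}$, the transition is at $D^{1/4}$ inliers, whereas Tyler's M-estimator needs $D^{9/20}$.

Theorem 1.1 follows from a statement about arbitrary data. Given $n,\kappa,\rho$, call a nonempty set $C$ **flat** if $|C|\le n$ and all its points lie within distance $\rho$ of a subspace of dimension at most $|C|/\kappa$.

**Theorem 1.3.** *Fix a rational $\gamma\ge1$. Let $1\le t\le n$ be integers with $N\le t(n/t)^\gamma$. Let $\kappa\ge1$ and $0\le\eta<\rho\le1$, and put*

$$\Lambda=\frac{432\,\kappa\lambda^2}{(\rho^2-\eta^2)^3}.$$

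*In deterministic time $N^{O(t)}\operatorname{poly}(D)$ one can find disjoint flat sets with the following property. For every $d\ge t$ and every subspace $L$ of dimension at most $d$, at most $t(\Lambda d/t)^\gamma$ of the uncovered points lie within distance $\eta$ of $L$.*

The case $t=1$ runs in polynomial time, and larger $t$ trades time for inliers. The conclusion holds for all subspaces at once, so neither their number nor their dimensions need to be known.

The bound in Theorem 1.1 deteriorates as $\rho\to0$. For some exponents we remove this dependence, using a version of Tyler's M-estimator for families of subspaces. The general position hypothesis below is that of [21, Theorem 1.1].

**Theorem 1.4.** *Fix $\varepsilon>0$ and $\gamma=\ell-1/j$ with integers $\ell,j\ge2$. There is a constant $C$ such that the following holds for rational data with $N\le D^\gamma$. Suppose that the inliers lie in a $d$-dimensional subspace $L_*$, any $d$ or fewer inliers are linearly independent, and any $D-d$ or fewer outliers are linearly independent modulo $L_*$. If $N_1\ge C(D/d)^\varepsilon d^\gamma$, then $L_*$ can be found exactly, in deterministic time polynomial in the length of the input.*

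### 1.3 Previous works

The threshold $d/D$ was obtained by Zhang [21] and by Hardt and Moitra [13], and Lerman and Zhang [14] settled the case of equality. The stability theorem of [21] requires noise that is exponentially small in $D$, and that paper asks for a stronger guarantee. The subspace-constrained estimator of [20] goes below $d/D$ when it is well initialized.

The closest recovery result is due to Bhaskara, Chen, Perreault and Vijayaraghavan [4]. For an integer $\ell$, they handle an inlier fraction of about $(d/D)^\ell$ using $\Omega(D^\ell)$ points. Their points must be randomly perturbed, and the noise must be polynomially small. Theorem 1.1 needs no randomness, allows constant noise, and covers the exponents between the integers.

List-decoding algorithms [2, 17] allow arbitrary outliers. They make distributional assumptions on the inliers, and the exponent of their running time grows with $N/N_1$. Gao, Shan, Srinivas and Vijayaraghavan [12] treat arbitrary data with a small fraction of outliers, and return a subspace of dimension $(1-c)D$.

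The log-density criterion was introduced by Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [3] for the densest $k$-subgraph problem. Chlamtáč, Dinitz and Makarychev [6] extended it to minimum $k$-union. Our proof of Theorem 1.3 borrows three ideas from them: growing a set by repeated neighborhood steps, setting aside vertices of high degree, and pruning the planted solution in the analysis. Their hidden object is a set of coordinates. Ours is an arbitrary subspace observed with noise, so each step needs a matrix replacement that refers to no basis.

The log-determinant we use is the coding length of [15], and removing points by a determinant argument goes back to [8]. In Theorem 1.4 we use radial isotropy to force large inner products, as in [11]; see also [18]. Scaling of families of subspaces is studied in [1, 10], and our rank-one rescaling follows [9].

### 1.4 Structure of this paper

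Section 2 introduces rounding and cores. Section 3 proves the four theorems, starting with Theorem 1.3. Section 4 describes what remains open. Two technical lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Rounding weights to sets

We use systematic sampling [16]. Given weights $w_i\in[0,1]$, place half-open intervals of lengths $w_i$ end to end. Choose $u\in[0,1)$ uniformly and select the indices whose intervals meet $u+\mathbb Z$. Index $i$ is selected with probability $w_i$. There are at most $N+1$ possible outcomes, which we call the **roundings** of $w$.

Every rounding has at most $\lceil\sum_iw_i\rceil$ elements. For any numbers $f_i$, some rounding $T$ satisfies

$$\sum_{i\in T}f_i\ge\sum_iw_if_i. \tag{1}$$

### 2.2 Cores

Let $z_1,\dots,z_N$ have norm at most one, and let $\theta\ge1$. For a set $T$, define

$$M_T=\sum_{i\in T}z_iz_i^\top,\qquad Q_T=\theta\log(I+M_T/\theta).$$

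Then

$$0\preceq Q_T\preceq M_T,\qquad Q_T\preceq\theta\lambda I,\qquad Q_Y\preceq Q_T\ \text{ for }Y\subset T. \tag{2}$$

The last inequality holds because the matrix logarithm preserves the semidefinite order [5, Chapter V].

We call $T$ a **$(\theta,\tau)$-core** if

$$z_i^\top(I+M_T/\theta)^{-1}z_i\le\tau\quad\text{for every }i\in T.$$

The left side, which we call the score of $i$, is a regularized form of the denominator in Tyler's iteration. Scores can only decrease when $T$ grows, so a union of cores is a core. The largest core inside a given set, possibly empty, is found by repeatedly deleting a point whose current score exceeds $\tau$.

**Lemma 2.1.** *Let $\delta>0$.*

*(a) If $T$ contains no nonempty $(\theta,\tau)$-core, then $\operatorname{tr}Q_T\ge\tau|T|$.*

*(b) If all points of $T$ have squared distance at most $\tau-\delta$ from a subspace of dimension at most $d$, then the largest $(\theta,\tau)$-core in $T$ omits at most $d\theta\lambda/\delta$ points.*

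*(c) If $T$ is a $(\theta,\tau)$-core, then all its points have squared distance at most $\tau+\delta$ from a subspace of dimension at most $|T|/(\delta\theta)$.*

*Proof.* (a) Deleting a point of score $\sigma$ multiplies $\det(I+M_T/\theta)$ by $1-\sigma/\theta$. It therefore lowers $\operatorname{tr}Q_T=\theta\log\det(I+M_T/\theta)$ by at least $\sigma$. By assumption, all points can be deleted one at a time with scores above $\tau$.

(b) The set $Y$ of omitted points contains no nonempty core. Apply Hadamard's inequality to $I+M_Y/\theta$, in an orthonormal basis that begins with a basis of the subspace. The directions in the subspace contribute at most $d\theta\lambda$ to $\operatorname{tr}Q_Y$. The others contribute at most $(\tau-\delta)|Y|$, since $\log(1+x)\le x$. By (a),

$$\tau|Y|\le\operatorname{tr}Q_Y\le d\theta\lambda+(\tau-\delta)|Y|.$$

(c) Let $U$ be spanned by the eigenvectors of $M_T$ with eigenvalue above $\delta\theta$. Then $\dim U\le\operatorname{tr}M_T/(\delta\theta)\le|T|/(\delta\theta)$. Also $(I+M_T/\theta)^{-1}\succeq(1-\delta)\Pi_{U^\perp}$. Hence for $i\in T$,

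$$\tau\ge(1-\delta)\operatorname{dist}(z_i,U)^2\ge\operatorname{dist}(z_i,U)^2-\delta.\qquad\square$$

The next lemma is the main step. It says that a set containing no core correlates with a surrounding core in proportion to their overlap.

**Lemma 2.2.** *Suppose that $T$ contains no nonempty $(\theta,\tau+\delta)$-core and that $S'$ is a $(\theta',\tau)$-core. Then*

$$\sum_{i\in S'}z_i^\top Q_Tz_i\ge\delta\theta'\,|T\cap S'|.$$

*Proof.* Put $Y=T\cap S'$ and $J=(I+M_{S'}/\theta')^{-1}$. Lemma 2.1(a) gives $\operatorname{tr}Q_Y\ge(\tau+\delta)|Y|$. Since $S'$ is a core, (2) gives $\operatorname{tr}(Q_YJ)\le\operatorname{tr}(M_YJ)\le\tau|Y|$. Finally $M_{S'}\succeq\theta'(I-J)$, because $x\ge1-1/(1+x)$ for $x\ge0$. Therefore

$$\operatorname{tr}(Q_TM_{S'})\ge\operatorname{tr}(Q_YM_{S'})\ge\theta'\big(\operatorname{tr}Q_Y-\operatorname{tr}(Q_YJ)\big)\ge\delta\theta'|Y|.\qquad\square$$

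## 3 The proof of main results

### 3.1 Proof of Theorem 1.3

Set

$$\delta=\frac{\rho^2-\eta^2}3,\qquad\tau=\eta^2+\delta,\qquad\theta=\frac{4\kappa}\delta,$$

so that $\tau+2\delta=\rho^2$ and $\Lambda=16\kappa\lambda^2/\delta^3$.

For $|T|\le n$, the procedure $\mathrm{Test}(T)$ computes the largest $(\theta,\tau)$-core in $T$ for the vectors $x_i$, and returns it if it is nonempty.

The procedure $\mathrm{Find}(A,a)$ takes a rational $a\ge0$ and a set with $|A|\le n(n/t)^a$. If $a=0$, it calls $\mathrm{Test}(A)$. Otherwise it sets

$$s=(n/t)^a,\qquad k=\lceil1/a\rceil,\qquad a'=ka-1\in[0,a),$$

and proceeds as follows.

1. Let $H$ be spanned by the eigenvectors of $\sum_{i\in A}x_ix_i^\top$ with eigenvalue above $2\kappa s$. Put $z_i=\Pi_{H^\perp}x_i$ and $R=\emptyset$.
2. List all chains $T_0,\dots,T_k$ of subsets of $A\setminus R$ in which $|T_0|=t$ and $T_{j+1}$ is a rounding of the weights
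$$w_i=\frac{z_i^\top Q_{T_j}z_i}{\theta\lambda},\qquad i\in A\setminus R.$$
3. If some listed $T_j$ with $j<k$ contains a nonempty $(\theta,\tau+\delta)$-core for the vectors $z_i$, add one such core to $R$. In that case, return any $n$ points of $R$ if $|R|\ge n$, and go back to step 2 otherwise.
4. When step 3 finds no core, call $\mathrm{Test}(R)$, and call $\mathrm{Find}(T_k,a')$ for every listed chain. Return any set that these calls produce.

**Lemma 3.1.** *For fixed $a$, $\mathrm{Find}(A,a)$ runs in time $N^{O(t)}\operatorname{poly}(D)$, and any set it returns is flat. Let $d\ge t$. If more than $\Lambda d(\Lambda d/t)^a$ points of $A$ lie within distance $\eta$ of a subspace $L$ of dimension at most $d$, then it returns a set.*

*Proof.* **Sizes and running time.** By the choice of $H$ and the bound $|A|\le ns$,

$$\dim H\le\frac n{2\kappa},\qquad M_A\preceq2\kappa sI.$$

By (2), the weights in step 2 lie in $[0,1]$, and their sum is at most

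$$\frac{2\kappa s\operatorname{tr}Q_{T_j}}{\theta\lambda}\le\frac{s|T_j|}6.$$

As $s\ge1$, this gives $|T_{j+1}|\le s|T_j|$, and so $|T_j|\le ts^j$. Since $(k-1)a<1$, we have $|T_j|\le n$ for $j<k$. Also $|T_k|\le n(n/t)^{a'}$, so the recursive calls are valid.

There are at most $N^t(N+1)^k$ chains, and step 2 is repeated at most $N$ times. If $a=p/q$, then $a'=p'/q$ with $0\le p'<p$, so the recursion has depth at most $p$. This proves the time bound.

**Returned sets are flat.** For $\mathrm{Test}$ this is Lemma 2.1(c). In step 3, the set $R$ is a $(\theta,\tau+\delta)$-core of size less than $2n$. By Lemma 2.1(c), its vectors $z_i$ lie within distance $\rho$ of a subspace $U$ with $\dim U\le n/(2\kappa)$. The corresponding $x_i$ lie within distance $\rho$ of $H+U$, which has dimension at most $n/\kappa$.

**A set is returned.** Call the points of $A$ within distance $\eta$ of $L$ inliers, and let $m>\Lambda d(\Lambda d/t)^a\ge\Lambda d$ be their number. Since $d\theta\lambda/\delta\le\Lambda d/2$, Lemma 2.1(b) shows that $\mathrm{Test}$ succeeds on any set with more than $\Lambda d/2$ inliers. This settles the case $a=0$, and we continue by induction on the depth of the recursion.

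We may assume that step 4 is reached, so that $|R|<n$. If $R$ contains at least $m/2$ inliers, then $\mathrm{Test}(R)$ succeeds. Otherwise $A\setminus R$ contains more than $m/2$ inliers, and their vectors $z_i$ lie within distance $\eta$ of $\Pi_{H^\perp}L$. Put

$$\theta'=\frac{\delta m}{4d\lambda}\ge1,$$

and let $S'$ be the largest $(\theta',\tau)$-core among these inliers. By Lemma 2.1(b) it omits at most $m/4$ of them, so $|S'|\ge m/4\ge t$.

Choose $T_0\subset S'$ with $|T_0|=t$. Step 3 found no core, so Lemma 2.2 applies to every listed $T_j$ with $j<k$. It shows that the weights built from $T_j$ satisfy

$$\sum_{i\in S'}w_i\ge\frac{\delta\theta'}{\theta\lambda}\,|T_j\cap S'|=\frac m{\Lambda d}\,|T_j\cap S'|.$$

By (1), some rounding $T_{j+1}$ contains at least this many points of $S'$. Hence some listed chain satisfies

$$|T_k\cap S'|\ge t\Big(\frac m{\Lambda d}\Big)^k>t\Big(\frac{\Lambda d}t\Big)^{ka}=\Lambda d\Big(\frac{\Lambda d}t\Big)^{a'}.$$

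By induction, $\mathrm{Find}(T_k,a')$ returns a set. $\square$

To prove Theorem 1.3, let $A$ be the set of uncovered points and call $\mathrm{Find}(A,\gamma-1)$. Remove the set that it returns, and repeat until it returns nothing. This takes at most $N+1$ calls. The procedure depends on neither $L$ nor $d$, so Lemma 3.1, applied to the last call, gives the stated bound for all of them. $\square$

### 3.2 Proof of Theorem 1.1

Apply Theorem 1.3 with $t=1$, $n=D$ and $\kappa=K/\xi$, and let $\hat S$ be the union of the flat sets. It misses at most $(\Lambda d)^\gamma\le\xi N_1$ inliers.

Each flat set $C$ lies within distance $\rho$ of a subspace of dimension $k\le\xi|C|/K<D/K$. By general position it contains at most $Kk\le\xi|C|$ outliers. Thus $|\hat S\setminus S|\le\xi|\hat S|$. It follows that $|\hat S|\le2N_1$ and $|\hat S\setminus S|\le2\xi N_1$.

All distances to subspaces are at most one, and $\hat L$ minimizes the sum of squared distances over $\hat S$. Therefore

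$$\sum_{i\in S}\operatorname{dist}(x_i,\hat L)^2\le\xi N_1+\sum_{i\in\hat S}\operatorname{dist}(x_i,L_*)^2\le(\eta^2+3\xi)N_1.\qquad\square$$

With no assumption on the outliers, Theorem 1.3 still gives an approximation in the dimension. Its exponent is the one obtained in [6] for minimum $k$-union.

**Corollary 3.2.** *Fix $\varepsilon>0$ and $0\le\eta<\rho\le1$. If $m$ points lie within distance $\eta$ of a $d$-dimensional subspace, then given $m$ and $d$ one can find in polynomial time a subspace of dimension $O(dN^{1/4+\varepsilon})$ within distance $\rho$ of $m/2$ points.*

*Proof.* If $m\le N^{1/4}$, take the span of any $m$ points. Otherwise write $N=m^{\gamma_0}$ with $1\le\gamma_0<4$, and choose $\gamma\in[\gamma_0,\gamma_0+\varepsilon/2]$ from a fixed finite set of rationals. Take $t=1$ and $n=m$, and define $\kappa$ by $(\Lambda d)^\gamma=m/2$.

If $\kappa<1$, again take the span of any $m$ points. Otherwise the flat sets cover at least $m/2$ points, so some subfamily covers between $m/2$ and $3m/2$ points. Take the sum of their subspaces, which the procedure computes. In both cases the dimension is at most $3m/(2\kappa)=O(\lambda^2d\,m^{1-1/\gamma})$, and $(1-1/\gamma)/\gamma_0\le1/4+\varepsilon/2$. $\square$

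### 3.3 Proof of Theorem 1.2

In the *null model*, each $r$-subset of $\{1,\dots,D\}$ is an edge independently with probability $D^{\gamma-r}$. In the *planted model*, each vertex is first placed in a set $Z$ independently with probability $D^{\beta-1}$. The edges inside $Z$ then have probability $D^{\beta(\gamma_1-r)}$, and the other edges keep their null probability.

**Conjecture 3.3** (planted dense subhypergraph). *Let $0<\beta<1/2$ and $1<\gamma_1<\gamma$. For every sufficiently large fixed $r$, no polynomial-time test distinguishes the two models with error probability $o(1)$.*

This is the randomly planted form of the dense-versus-random conjecture [6, Conjecture 1.5]. Dhawan, Mao and Wein [7, Theorem 2.2] proved the corresponding lower bound for polynomial tests of degree $D^{o(1)}$.

We may assume $\varepsilon\le1/2$, since decreasing $\varepsilon$ shrinks the class of data sets. Put $\zeta=(1-\rho^2)/8$ and fix a large perfect square $r>2\gamma/(\varepsilon\zeta)$. Represent an edge $e$ by the unit vector $x_e=r^{-1/2}\mathbf 1_e$.

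**Lemma 3.4.** *In the null model, with probability $1-o(1)$, every subspace of dimension $k<D^{1-\varepsilon}$ has at most $k/(2\zeta)$ of the points $x_e$ within distance $\rho$.*

*Proof.* Let $m\le D^{1-\varepsilon/2}$. The number of sequences of $rm$ vertices in which at least $\zeta rm$ entries repeat an earlier entry is at most $2^{rm}D^{rm}(rm/D)^{\zeta rm}$. Hence the expected number of families of $m$ edges covering at most $(1-\zeta)rm$ vertices is at most

$$\Big(2^rD^\gamma\big(rD^{-\varepsilon/2}\big)^{\zeta r}\Big)^m.$$

The sum over $m\ge1$ is $o(1)$, so we may assume that there is no such family.

Now take any $m\le D^{1-\varepsilon/2}$ edges. At least $(1-2\zeta)rm$ vertices belong to exactly one of them. Write $x_e=p_e+q_e$, where $p_e$ is the restriction of $x_e$ to these vertices. The $p_e$ are orthogonal with norm at most one, and $\sum_e\|q_e\|^2\le2\zeta m$. If all $m$ points lie within distance $\rho$ of a $k$-dimensional subspace $U$, then

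$$8\zeta m\le\sum_e\|\Pi_Ux_e\|^2\le2k+4\zeta m,$$

so $m\le k/(2\zeta)$. Since $\lfloor k/(2\zeta)\rfloor+1\le D^{1-\varepsilon/2}$ for large $D$, the lemma follows. $\square$

Use the planted model with parameters $\beta'<\beta$ and $\gamma'\in(\gamma_1,\gamma)$ in place of $\beta$ and $\gamma_1$, chosen so that $\beta'\gamma'>\beta\gamma_1$. By the Chernoff bound, with probability $1-o(1)$ there are at most $D^\gamma$ edges, $|Z|\le d$, and at least $d^{\gamma_1}$ edges lie inside $Z$. These edges give points in a $d$-dimensional coordinate subspace. The remaining edges can be coupled with a subset of a null hypergraph, so by Lemma 3.4 their points are in $(D^\varepsilon,\rho)$-general position.

An algorithm as in Theorem 1.2 would therefore find a $d$-dimensional subspace within distance $\rho$ of at least $d^{\gamma_1}/2$ points. In the null model, Lemma 3.4 limits this number to $d/(2\zeta)$. Running the algorithm for its time bound and counting the points near its output distinguishes the two models, contrary to Conjecture 3.3. $\square$

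### 3.4 Proof of Theorem 1.4

Since $Cd^\gamma\le N\le D^\gamma$, a large $C$ forces $d\le D/2$. Put $q=\lfloor(D/2)^{1/j}\rfloor$ and $n=q^j$, so that $D/2^{j+1}\le n\le D-d$.

Call a linearly dependent set of at most $n$ points a **short dependency**. Any linear relation on such a set involves only inliers, as we see by working modulo $L_*$. A minimal dependent subset thus consists of $d+1$ inliers, and it spans $L_*$. So it suffices to find a short dependency. The algorithm checks every set of size at most $n$ that it forms, and stops when it meets a dependent one.

We need two lemmas, whose proofs are in the Appendix.

**Lemma 3.5.** *Let $(T_v)$ be a finite family of sets of size at most $s\le n$. Suppose that weights $c_v\ge0$ and a number $h>0$ satisfy*

$$\sum_vc_v\le\frac{hn}s,\qquad\sum_{v:\,i\in T_v}c_v\le h\quad\text{for all }i.$$

*Then in polynomial time one can find either a short dependency, or an invertible matrix $B$ such that the projectors $\Pi_v$ onto $\operatorname{span}\{Bx_i:i\in T_v\}$ satisfy $\sum_vc_v\Pi_v\preceq16hI$.*

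For singletons with equal weights, this is a relaxed form of the equation defining Tyler's M-estimator $\Sigma=(B^\top B)^{-1}$.

**Lemma 3.6.** *Let $\Pi_v$ be the projectors onto finitely many subspaces $U_v\subset\mathbb R^D$, and let $\omega_v\ge0$. Let $\dim L=d$ and let $r\ge1$ be an integer. Then there is a unit vector $u$ with*

$$\sum_v\omega_v\|\Pi_vu\|^2\ge\frac{(d/D)^{1/r}}d\sum_v\omega_v\dim(U_v\cap L).$$

*It can be obtained by applying a product of fewer than $r$ of the $\Pi_v$ to a coordinate vector and normalizing.*

For fixed $r$, the candidates for $u$ can be listed in polynomial time without knowing $L$ or the $\omega_v$. We take $r=\lceil1/\varepsilon\rceil$. The algorithm below has a bounded number of stages, each with polynomially many choices. It tries them all, and we follow one successful branch. We write $c$ for positive constants depending only on $\ell$ and $j$.

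**Reduction to $\ell=2$.** Rounding the constant weights $\min(1,n^\gamma/N)$ gives a set of at most $n^\gamma$ points with at least $cN_1$ inliers.

Suppose that a set $A$ has $m$ inliers and $|A|\le ns$ for an integer $s\ge1$. Apply Lemma 3.5 to its singletons, with unit weights and $h=s$. Put

$$y_i=\frac{Bx_i}{\|Bx_i\|},\qquad G_{il}=\frac{\langle y_i,y_l\rangle^2}{16}\qquad(i,l\in A).$$

The matrix $G$ is symmetric, with entries in $[0,1]$ and row sums at most $s$. The matrix $\sum_{i\in S\cap A}y_iy_i^\top$ has trace $m$ and rank at most $d$, so its squared Frobenius norm is at least $m^2/d$. Thus the numbers $\mu_i=\sum_{l\in S\cap A}G_{il}$ satisfy

$$\frac1m\sum_{i\in S\cap A}\mu_i\ge\frac m{16d}. \tag{3}$$

In particular, some rounding of some row of $G$ has at most $s$ points and at least $m/(16d)$ inliers. Applying this step $\ell-2$ times gives a set $A$ with

$$|A|\le ns,\qquad s=q^{j-1},\qquad m=|S\cap A|\ge cC(D/d)^\varepsilon d^{2-1/j}. \tag{4}$$

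From now on, $G$ and $\mu_i$ are those computed for this set $A$.

**Shrinking by a factor $q$.** For $A'\subset A$, put $\Phi_p(A')=\sum_{i\in S\cap A'}\mu_i^p$, so that $\Phi_0$ counts inliers. Suppose that $1\le p\le j-1$ and $|A'|\le nq^p$.

Let $(T_v)$ consist of the roundings of each row of $G$ indexed by $A'$, and let $c_v$ be their probabilities. These sets have size at most $s$, their total weight is $|A'|$, and each point is covered with weight at most $s$. So Lemma 3.5 applies with $h=nq^{p-1}$. Let $B$ be the new matrix, and let $P_i$ be the sum of $c_v\Pi_v$ over the roundings of row $i$. For every unit vector $u$, the weights $w_i=u^\top P_iu/16$ lie in $[0,1]$ and sum to at most $nq^{p-1}$.

Apply Lemma 3.6 with $L=BL_*$. Take $\omega_v=c_v\mu_i^{p-1}$ if $v$ comes from the row of an inlier $i$, and $\omega_v=0$ otherwise. Each $T_v$ is independent, so $\dim(U_v\cap L)\ge|T_v\cap S|$. The average of $|T_v\cap S|$ over the roundings of row $i$ is $\mu_i$. Hence, for one of the listed vectors $u$,

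$$\sum_{i\in S\cap A'}\mu_i^{p-1}w_i\ge\frac{(d/D)^{1/r}}{16d}\,\Phi_p(A').$$

By (1), some rounding $A''$ of $w$ has $|A''|\le nq^{p-1}$ and $\Phi_{p-1}(A'')$ at least this large.

**Conclusion.** By (3) and Jensen's inequality, $\Phi_{j-1}(A)\ge m^j/(16d)^{j-1}$. Apply the shrinking step for $p=j-1,\dots,1$. The final set has at most $n$ points, and by (4) its number of inliers is at least

$$\frac{m^j(d/D)^{(j-1)/r}}{(16d)^{2(j-1)}}\ge\frac{(cC)^j}{256^{\,j-1}}\,d.$$

For large $C$ this exceeds $d$, so the set is a short dependency. $\square$

## 4 Discussion

For outliers in quantitative general position, we have shown that the polynomial-time threshold of robust subspace recovery is the log-density threshold. The upper bound is unconditional. The lower bound assumes Conjecture 3.3 and covers $d=D^\beta$ with $\beta<1/2$, and we do not claim optimality for larger $d$.

The exact model of [21] is not completely settled. Theorem 1.4 reaches the log-density exponent only for $\gamma=\ell-1/j$, and we do not know whether it can be reached for every $\gamma$ without a conditioning assumption. Also, the hard instances of Theorem 1.2 are not exactly in general position, so that theorem gives no lower bound in the exact model.

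Finally, the degree of the polynomial running time depends on $\gamma$ and can be large. We have not tested the algorithms numerically. It would be useful to find an iteration as simple as Tyler's that reaches the same threshold.

## 5 Appendix

### 5.1 Proof of Lemma 3.5

We may assume that every $T_v$ is independent. For an invertible contraction $B$ and an independent set $T$, let $g_B(T)$ be minus the logarithm of the Gram determinant of $(Bx_i)_{i\in T}$. By Gram–Schmidt, $g_B(T)=\sum_{i\in T}\varphi_i(T)$, where

$$\varphi_i(T)=-\log\operatorname{dist}\big(Bx_i,\operatorname{span}\{Bx_l:l\in T,\ l<i\}\big)^2\ge0.$$

The Gram determinant of an independent set of data points is a positive rational whose denominator has polynomial length. So we can compute an integer $b\ge1$, polynomial in the input length, with $g_I(T)\le b$ for every independent $T$.

Put $p=\lfloor n/s\rfloor\ge n/(2s)$. Let the random set $T$ equal $T_v$ with probability $c_v/(2hp)$, and be empty with the remaining probability. Then $\pi_i=\Pr(i\in T)\le1/(2p)$.

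Start with $B=I$. While the desired inequality fails, choose a unit vector $u$ with $\sum_vc_v\|\Pi_vu\|^2>16h$, and replace $B$ by $(I-uu^\top/2)B$. For any independent set, this multiplies the Gram determinant by $1-\frac34\|\Pi u\|^2$, where $\Pi$ is the projector onto its current span. Hence each step raises $\mathbb E\,g_B(T)$ by at least $6/p$, and raises each individual value of $g_B$ by at most $\log4<2$. If $b$ steps are performed, then

$$\mathbb E\,g_B(T)\ge\frac{6b}p,\qquad g_B(Y)<3b\ \text{ for every independent }Y. \tag{5}$$

In that case we construct a short dependency. Let $T^1,\dots,T^p$ be independent copies of the random set $T$, and let $Y$ be their union, so that $|Y|\le n$. Define

$$\Gamma=\sum_{k=1}^p\ \sum_{i\in T^k\setminus(T^1\cup\dots\cup T^{k-1})}\varphi_i(T^k).$$

Order $Y$ by the round $k$ in which a point first appears, and then by index. The predecessors of a point $i$ that first appears in $T^k$ include all $l\in T^k$ with $l<i$. So if $Y$ is linearly independent, Gram–Schmidt in this order gives $g_B(Y)\ge\Gamma$. On the other hand,

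$$\mathbb E\,\Gamma=\sum_{k=1}^p\sum_i(1-\pi_i)^{k-1}\,\mathbb E\big[\varphi_i(T)\mathbf 1_{i\in T}\big]\ge\frac p2\,\mathbb E\,g_B(T)\ge3b.$$

Conditional expectations of $\Gamma$ are computed in the same way, summing over the remaining rounds and the points not yet covered. We can therefore fix $T^1,\dots,T^p$ one at a time so that $\Gamma\ge3b$. By (5), their union is dependent. $\square$

### 5.2 Proof of Lemma 3.6

Put $\sigma=\frac1d\sum_v\omega_v\dim(U_v\cap L)$, which we may assume is positive. On symmetric matrices with the trace inner product, define

$$\Psi(Y)=\sum_v\omega_v\Pi_vY\Pi_v.$$

Each map $Y\mapsto\Pi_vY\Pi_v$ is an orthogonal projection, so $\Psi$ is self-adjoint with nonnegative spectrum. It also preserves the semidefinite order.

The matrix $\Pi_v\Pi_L\Pi_v$ is the identity on $U_v\cap L$, so

$$\langle\Pi_L,\Psi(\Pi_L)\rangle=\sum_v\omega_v\|\Pi_v\Pi_L\Pi_v\|_F^2\ge\sigma d.$$

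Since $\|\Pi_L\|_F^2=d$, Jensen's inequality in an eigenbasis of $\Psi$ gives

$$\operatorname{tr}\Psi^r(I)\ge\langle\Pi_L,\Psi^r(\Pi_L)\rangle\ge d\sigma^r.$$

As $\operatorname{tr}I=D$, there is some $0\le p<r$ with

$$\operatorname{tr}\Psi^{p+1}(I)\ge\sigma(d/D)^{1/r}\operatorname{tr}\Psi^p(I)>0.$$

The matrix $\Psi^p(I)$ is a nonnegative combination of matrices $uu^\top$, where $u$ is a normalized product of $p$ projectors applied to a coordinate vector. Since $\operatorname{tr}\Psi(uu^\top)=\sum_v\omega_v\|\Pi_vu\|^2$, one of these vectors satisfies the claim. $\square$

## References

[1] C. Auderset, C. Mazza and E. Ruh. Grassmannian estimation. Preprint, 2008.

[2] A. Bakshi and P. K. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. *SODA*, 2021.

[3] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

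[4] A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] E. Chlamtáč, M. Dinitz and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. *SODA*, 2017. arXiv:1611.07866.

[7] A. Dhawan, C. Mao and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.

[8] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68, 2004.

[9] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.* 114, 2008.

[10] Z. Dvir and G. Hu. Sylvester–Gallai for arrangements of subspaces. *Discrete Comput. Geom.* 56, 2016.

[11] Z. Dvir, S. Saraf and A. Wigderson. Breaking the quadratic barrier for 3-LCCs over the reals. *STOC*, 2014.

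[12] C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.

[13] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[14] G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.

[15] Y. Ma, H. Derksen, W. Hong and J. Wright. Segmentation of multivariate mixed data via lossy data coding and compression. *IEEE Trans. Pattern Anal. Mach. Intell.* 29, 2007.

[16] W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 1949.

[17] P. Raghavendra and M. Yau. List decodable subspace recovery. *COLT*, 2020.

[18] M. Rahmani and G. K. Atia. Coherence pursuit: fast, simple, and robust principal component analysis. *IEEE Trans. Signal Process.* 65, 2017.

[19] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 1987.

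[20] F. Yu, T. Zhang and G. Lerman. A subspace-constrained Tyler's estimator and its applications to structure from motion. *CVPR*, 2024.

[21] T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Inf. Inference* 5, 2016. arXiv:1206.1386.
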